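\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Samp}{Samp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\avg}{avg}

\title{Single-Copy Simulation, Gaussian Queries, and the Largest Advantage of Entangled Measurements in Quantum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, how many samples a learner can save by measuring copies of an unknown $d$-dimensional quantum state jointly. The largest saving previously exhibited is, to our knowledge, a factor of order $d$, and the general upper bound supplied by tomography is of order $d^3$. We show that the answer is $\widetilde\Theta(d^2)$.
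First, every testing or exact learning problem that can be solved by an entangled measurement of $n$ copies can be solved by $O(d^2n)$ adaptive single-copy measurements, and also by $O(dn^2)$ nonadaptive ones. These measurements do not depend on the problem.
Second, we construct a testing problem that needs only $O(d^2\log d)$ copies with entanglement and $\Omega(d^4)$ copies without it, even for adaptive learners.
We also consider the harder task of sampling the outcome of an arbitrary entangled measurement, and show that its optimal overhead is $\widetilde\Theta(d^3)$. For that task, full tomography is essentially the best possible method.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how much a learner can gain by storing its quantum data. The learner receives independent copies of an unknown state $\rho$ on $\C^d$ and must name a label determined by $\rho$. The label may say whether $\rho$ has some property, or which concept in a known class generated it. An \emph{entangled} learner keeps all its copies and measures them together. A \emph{single-copy} learner measures each copy on arrival and keeps only the classical outcome, though it may use earlier outcomes to choose later measurements. Single-copy learners are far easier to build, and the comparison between the two models is a central subject of quantum learning theory.

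The comparison has mostly been made one problem at a time. The ratio of the two sample complexities is of order $\sqrt d$ for purity testing and for mixedness testing. It is of order $d$ for tomography and, up to logarithms, for detecting a hidden Pauli bias. These results leave a general question: \emph{how large can the ratio be?} An upper bound on it converts every entangled learner into a single-copy one, and turns every single-copy lower bound into an entangled lower bound.

The known examples suggest that the answer is $d$. We show that this is correct when the eigenvalues of $\rho$ are at least a constant multiple of $1/d$. In general it is off by almost a factor of $d$.

\subsection{Prior work}

Tomography to constant trace distance takes $\Theta(d^2)$ copies with entanglement \cite{Haah,OW} and $\Theta(d^3)$ without it \cite{CHLLS}. Mixedness testing takes $\Theta(d)$ and $\Theta(d^{3/2})$ copies, respectively \cite{BOW,BCL,CHLL}. Separations exponential in the number of qubits were proved in \cite{ACQ,HKP21,CCHL}. The strongest of these is $O(\log d)$ against $\Omega(d)$. Recent work treats state testing with limited entanglement \cite{WC} and the advantage of entanglement in PAC learning of measurement classes \cite{DM}.

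In local parameter estimation, a gap linear in $d$ goes back to Gill and Massar \cite{GM}. Das et al.\ \cite{Das} ask for the largest possible gap in that setting and conjecture that it is linear. Their conjecture concerns Cram\'er--Rao bounds. We study the corresponding question for sample complexity, and our results neither prove nor refute their conjecture.

We know of two general ways to remove entanglement from a learner. The first is to learn $\rho$ to infidelity $O(1/n)$ and run the $n$-copy learner on the estimate. With adaptive tomography this costs $\widetilde O(d^3n)$ copies \cite{CHLLS,FO}. The second is to substitute classical shadows into a polynomial in $\rho$, as done by Huang, Kueng and Preskill \cite{HKP20}. For constant degree, their variance calculation essentially gives our nonadaptive bound.

Our proofs use several existing ideas. The upper bound combines the substitution method of \cite{HKP20} and Hoeffding's variance decomposition \cite{Hoeffding} with a scale-by-scale approximation of the spectrum in the spirit of \cite{CHLLS,FO}. Its new ingredient is a variance inequality, Lemma~\ref{lem:variance}. In the lower bound, we perturb the off-diagonal block of a state with two eigenvalues, as in \cite{CLO,CHLL}. We hide a correlation in that block, in a manner reminiscent of Forrelation \cite{AA}, and we use a one-sided likelihood ratio bound as in \cite{CCHL}. Simulating an observation by rejection sampling from linear queries is an idea from \cite{KLNRS}. Our entangled learner treats collective off-diagonal operators as bosonic modes, as in quantum local asymptotic normality \cite{KG}, though we prove the finite-sample statement that we need directly.

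\subsection{Our contributions}

\begin{enumerate}
\item \textbf{A general simulation with overhead $d^2$:}
We give one adaptive single-copy protocol, using $O(d^2n)$ copies, from whose record the outcome probabilities of any $n$-copy measurement can be estimated in Euclidean norm (Theorem~\ref{thm:upper}). This improves on the tomography bound by a factor of $d$. Without adaptivity, $O(dn^2)$ copies suffice, and $O(dn)$ suffice if the eigenvalues of $\rho$ are $\Omega(1/d)$.

\item \textbf{A separation by a factor of $d^2/\log d$:}
For every $n\ge Cd^2\log d$, we give a testing problem that an entangled learner solves with $n$ copies and for which every adaptive single-copy learner needs $\Omega(d^2n/\log d)$ copies (Theorem~\ref{thm:lower}). Thus \textbf{the largest advantage of entangled measurements is $d^2$, up to a factor of $\log d$}.

\item \textbf{The cost of sampling:}
Reproducing the outcome distribution of an arbitrary entangled measurement requires an overhead between $\Omega(d^3/\log d)$ and $O(d^3)$ (Theorem~\ref{thm:sampling}).
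\end{enumerate}

The proofs appear after the references, in Section~\ref{sec:proofs}.

\section{Main results: Entanglement saves at most a factor of $d^2$}

\subsection{Preliminaries}

Throughout, $d\ge2$. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences, and $C_\delta$ depends only on $\delta$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm. Logarithms are natural.

\begin{definition}[Entangled measurements and single-copy protocols]
An \emph{$n$-copy measurement} is a POVM $M=(M_y)$ on $(\C^d)^{\otimes n}$ with finitely many outcomes. Its outcome distribution is $p_M(\rho)=(\tr M_y\rho^{\otimes n})_y$.

A \emph{single-copy protocol} applies an arbitrary POVM on $\C^d$ to each copy in turn and then processes the classical record. Each POVM may depend on internal randomness and on all earlier outcomes. The protocol is \emph{nonadaptive} if the POVMs do not depend on earlier outcomes.
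\end{definition}

\begin{definition}[Learning problems and the largest advantage]
A \emph{learning problem} in dimension $d$ is a function $f$ from a set of states on $\C^d$ to a finite set of labels. A learner solves $f$ if it outputs $f(\rho)$ with probability at least $2/3$ for every $\rho$ in the domain. Let $n_{\rm ent}(f)$ and $n_{\rm sc}(f)$ be the least numbers of copies with which an entangled measurement and a single-copy protocol solve $f$. Define
\[
\Adv(d)=\sup\left\{\frac{n_{\rm sc}(f)}{n_{\rm ent}(f)}:\ 1\le n_{\rm ent}(f)<\infty\right\}.
\]
\end{definition}

Problems with two labels are testing problems. Problems with more labels include exact learning of a finite concept class from quantum examples. We count copies only, and place no limit on computation.

\subsection{The plug-in rule}

Our learner forms independent unbiased estimates of the state and passes them to the entangled measurement as though they were copies.

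\begin{definition}[Plug-in estimate]
Let $\bar M_y$ be the average of $M_y$ over all permutations of the $n$ tensor factors. Given Hermitian matrices $\hat\rho_1,\dots,\hat\rho_n$ of trace one, the \emph{plug-in estimate} of $p_M(\rho)$ is the vector
\[
\hat p=\big(\tr \bar M_y(\hat\rho_1\otimes\cdots\otimes\hat\rho_n)\big)_y .
\]
\end{definition}

\begin{remark}
The matrices $\hat\rho_t$ need not be positive, and they need not be close to $\rho$. In our adaptive protocol each is built from $O(d^2)$ copies, too few for single-copy tomography. The task is to show that their errors do not build up in the tensor product.
\end{remark}

\begin{theorem}[Single-copy estimation of every entangled measurement]
\label{thm:upper}
Let $n\ge1$ and $\delta\in(0,1)$. In each case below there is a single-copy protocol that outputs $\hat\rho_1,\dots,\hat\rho_n$ such that, for every $n$-copy measurement $M$ and every permitted state $\rho$,
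\[
\Pr\big[\|\hat p-p_M(\rho)\|>\delta\big]\le\delta .
\]
\begin{enumerate}
\item All states are permitted, and the protocol uses at most $C_\delta\, d^2n$ copies.
\item All states are permitted, and the protocol is nonadaptive and uses at most $C_\delta\, dn^2$ copies.
\item The permitted states satisfy $\rho\succeq\gamma I/d$ for a known $\gamma\in(0,1]$, and the protocol is nonadaptive and uses at most $C_\delta\, dn/\gamma$ copies.
\end{enumerate}
\end{theorem}

Suppose that $M$ solves $f$, and take $\delta=1/10$. With probability at least $9/10$, the label $f(\rho)$ is the only coordinate at which $\hat p$ exceeds $1/2$. This gives a bound that does not depend on the number of labels.

\begin{corollary}[Removing entanglement from a learner]
\label{cor:upper}
Every learning problem $f$ in dimension $d$ satisfies
\[
n_{\rm sc}(f)\le C\,d\,n_{\rm ent}(f)\,\min\{d,\ n_{\rm ent}(f)\}.
\]
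\end{corollary}

\section{Main results: A matching separation}

We next show that the factor $d^2$ is needed, even with two labels.

\begin{theorem}[A testing problem with advantage $d^2/\log d$]
\label{thm:lower}
For all sufficiently large $d$ and every $n\ge Cd^2\log d$, there is a testing problem $f$ in dimension $d$ with
\[
n_{\rm ent}(f)\le n
\qquad\text{and}\qquad
n_{\rm sc}(f)\ge \frac{c\,d^2n}{\log d}.
\]
In particular, some problem needs $O(d^2\log d)$ copies with entanglement and $\Omega(d^4)$ without it.
\end{theorem}

The states in this problem carry a matrix $G$, with order $d^2$ entries, as a weak off-diagonal signal. We show that an entangled learner can convert a block of copies into an approximation of the \emph{pure} state whose amplitudes are the entries of $G$. It can then measure quadratic forms in $G$ directly. A single-copy learner, in contrast, can be simulated by noisy linear queries to $G$, and such queries detect a hidden quadratic correlation slowly.

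Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} together answer the question of Section~\ref{sec:intro}.

\begin{corollary}[The largest advantage of entangled measurements]
For every $d\ge2$,
\[
\frac{c\,d^2}{\log d}\le \Adv(d)\le C\,d^2 .
\]
\end{corollary}

\section{Main results: Sampling an entangled measurement costs a factor of $d^3$}

Some tasks have many acceptable answers, none of which is likely on its own. A Euclidean estimate of $p_M(\rho)$ does not suffice for these. To cover all such tasks at once, we ask the single-copy learner to reproduce the outcome distribution.

\begin{definition}[Sampling complexity]
Let $\Samp(d,n)$ be the least $N$ with the following property. For every $n$-copy measurement $M$, there is a single-copy protocol using $N$ copies whose output distribution is within total variation distance $1/100$ of $p_M(\rho)$ for every $\rho$.
\end{definition}

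\begin{theorem}[Tomography is nearly optimal for sampling]
\label{thm:sampling}
For all $d$ and $n$, we have $\Samp(d,n)\le Cd^3n$. For all sufficiently large $d$ and every $n\ge Cd^2$,
\[
\Samp(d,n)\ge\frac{c\,d^3n}{\log d}.
\]
\end{theorem}

Up to logarithms, the upper bound already follows from \cite{CHLLS,FO}. The contribution here is the lower bound.

\subsection{Examples and applications}

\begin{example}[A limit on exponential separations]
Consider any problem on $m$ qubits that an entangled learner solves with $\mathrm{poly}(m)$ copies. By part 2 of Theorem~\ref{thm:upper}, it can be solved with $2^m\,\mathrm{poly}(m)$ nonadaptive single-copy measurements. Now consider distinguishing $I/2^m$ from $(I\pm P/2)/2^m$, where $P$ is an unknown nonidentity Pauli operator. This takes $O(m)$ copies with entanglement and $\Omega(2^m)$ without it \cite{HKP21,CCHL}. Among problems with polynomial entangled sample complexity, this separation is therefore the largest possible, up to polynomial factors in $m$. The same example shows that part 3 is tight up to a logarithm when $\gamma=1/2$.
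\end{example}

\begin{example}[Noise-tolerant learners]
Suppose that an $n$-copy learner still outputs $f(\rho)$ with probability $2/3$ when given copies of $(1-\gamma)\rho+\gamma I/d$. A single-copy learner can add this noise itself and apply part 3 of Theorem~\ref{thm:upper}, so $n_{\rm sc}(f)=O(dn/\gamma)$. Hence a learner that tolerates a constant rate of depolarizing noise never has an advantage larger than $O(d)$.
\end{example}

\section{Conclusion}

Up to a factor of $\log d$, the worst-case cost of giving up entangled measurements is a factor of $d$ for learning states with eigenvalues $\Omega(1/d)$, a factor of $d^2$ for arbitrary learning problems, and a factor of $d^3$ for sampling.

Two questions remain. We have not closed the logarithmic gaps. Also, our lower bounds match the upper bounds once $n$ is at least about $d^2$, and we have not determined the best simulation for every smaller $n$.

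\begin{thebibliography}{99}\small
\bibitem{AA} S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.
\bibitem{ACQ} D. Aharonov, J. Cotler, and X.-L. Qi. Quantum algorithmic measurement. \emph{Nature Communications} 13, 2022.
\bibitem{BOW} C. B\u{a}descu, R. O'Donnell, and J. Wright. Quantum state certification. STOC, 2019.
\bibitem{BCL} S. Bubeck, S. Chen, and J. Li. Entanglement is necessary for optimal quantum property testing. FOCS, 2020.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. FOCS, 2021.
\bibitem{CHLL} S. Chen, B. Huang, J. Li, and A. Liu. Tight bounds for quantum state certification with incoherent measurements. FOCS, 2022.
\bibitem{CHLLS} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. When does adaptivity help for quantum state learning? FOCS, 2023.
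\bibitem{CLO} S. Chen, J. Li, and R. O'Donnell. Toward instance-optimal state certification with incoherent measurements. COLT, 2022.
\bibitem{Das} A. Das, L. O. Conlon, J. Suzuki, S. K. Yung, P. K. Lam, and S. M. Assad. Holevo Cram\'er--Rao bound: how close can we get without entangling measurements? \emph{Quantum}, 2025.
\bibitem{DM} A. P. Das and A. Magner. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328, 2026.
\bibitem{FO} S. T. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. \emph{Quantum} 8, 2024.
\bibitem{FC} C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Systems \& Information Dynamics} 3, 1995.
\bibitem{GM} R. D. Gill and S. Massar. State estimation for large ensembles. \emph{Physical Review A} 61, 2000.
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Transactions on Information Theory} 63, 2017.
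\bibitem{HLM} A. W. Harrow, C. Y.-Y. Lin, and A. Montanaro. Sequential measurements, disturbance and property testing. SODA, 2017.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 1948.
\bibitem{HKP20} H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem{HKP21} H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Physical Review Letters} 126, 2021.
\bibitem{KG} J. Kahn and M. Gu\c{t}\u{a}. Local asymptotic normality for finite dimensional quantum systems. \emph{Communications in Mathematical Physics} 289, 2009.
\bibitem{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing} 40, 2011.
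\bibitem{OW} R. O'Donnell and J. Wright. Efficient quantum tomography. STOC, 2016.
\bibitem{WC} C. Wadhwa and S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460, 2026.
\end{thebibliography}

\section{Supplementary material: proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

The argument has four steps.
\begin{enumerate}
\item We find how much noise the plug-in estimate can tolerate.
\item We bound the noise of two single-copy estimators.
\item We learn a basis in which the second estimator has small noise.
\item We combine these facts and count copies.
\end{enumerate}

\paragraph{Step 1: The variance of the plug-in estimate}

\begin{lemma}[Variance inequality]
\label{lem:variance}
Let $\rho\succeq\kappa I$ be a state, where $\kappa>0$, and let $0<\eta\le1/8$. Let $\hat\rho_1,\dots,\hat\rho_n$ be i.i.d.\ Hermitian matrices with trace one and mean $\rho$. Suppose that for every Hermitian $O$,
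\begin{equation}
\label{eq:noise}
\Var\tr(O\hat\rho_1)\le\eta\left(\frac{\tr(\rho O^2)}{d}+\kappa\tr(O^2)\right).
\end{equation}
Then $\E\|\hat p-p_M(\rho)\|^2\le8\eta$ for every $n$-copy measurement $M$.
\end{lemma}

\begin{proof}
The operators $\bar M_y$ form a POVM with the same outcome distribution as $M$ on $\rho^{\otimes n}$. In particular, $\sum_y\bar M_y^2\preceq I$. For $1\le j\le n$, define the symmetric, vector-valued, complex multilinear map
\[
\Lambda_j(A_1,\dots,A_j)=\big(\tr\bar M_y(A_1\otimes\cdots\otimes A_j\otimes\rho^{\otimes(n-j)})\big)_y .
\]
Write $\hat\rho_t=\rho+\Delta_t$ and expand the tensor product. The $\Delta_t$ are independent and centered, so distinct terms are uncorrelated. Therefore
\begin{equation}
\label{eq:anova}
\E\|\hat p-p_M(\rho)\|^2=\sum_{j=1}^n\binom nj\,\E\|\Lambda_j(\Delta_1,\dots,\Delta_j)\|^2 .
\end{equation}

\emph{A deterministic bound.}
Let $\mathcal K$ be the orthogonal complement of the unit vector $\rho^{1/2}$ in the space of complex $d\times d$ matrices with the Frobenius inner product. Fix $a,b\ge0$ with $a+b=j$, and fix $Y_1,\dots,Y_b\in\mathcal K$. Let $e=(e_1,\dots,e_a)$ range over all $a$-tuples from an orthonormal basis of $\mathcal K$, and put
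\[
\Lambda(e)=\Lambda_j(e_1\rho^{1/2},\dots,e_a\rho^{1/2},\rho^{1/2}Y_1^*,\dots,\rho^{1/2}Y_b^*).
\]
We claim that
\begin{equation}
\label{eq:bessel}
\binom nj\sum_e\|\Lambda(e)\|^2\le(j+1)\prod_{i=1}^b\|Y_i\|_F^2 .
\end{equation}
The identity $\sum_{\ell=0}^n\binom\ell a\binom{n-\ell}b=\binom{n+1}{j+1}$ shows that some $\ell$ satisfies $\binom\ell a\binom{n-\ell}b\ge\binom nj/(j+1)$. Fix such an $\ell$.

For an $a$-element set $S\subseteq\{1,\dots,\ell\}$, let $\Psi_{S,e}$ be the $n$-fold tensor product with $e_1,\dots,e_a$ at the positions of $S$, in order, and $\rho^{1/2}$ elsewhere. These matrices are orthonormal as $(S,e)$ varies. In the same way, place $Y_1,\dots,Y_b$ on a $b$-element subset of $\{\ell+1,\dots,n\}$, and let $\Phi$ be the sum of the resulting tensor products over all such subsets. The summands are orthogonal, so $\|\Phi\|_F^2=\binom{n-\ell}b\prod_i\|Y_i\|_F^2$. By permutation invariance of $\bar M_y$,
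\[
\langle\bar M_y\Phi,\Psi_{S,e}\rangle=\tr(\bar M_y\Psi_{S,e}\Phi^*)=\binom{n-\ell}b\Lambda(e)_y .
\]
Bessel's inequality now gives
\[
\binom\ell a\binom{n-\ell}b^2\sum_e\|\Lambda(e)\|^2\le\sum_y\|\bar M_y\Phi\|_F^2\le\|\Phi\|_F^2 ,
\]
which proves \eqref{eq:bessel}.

\emph{Replacing the noise by a Gaussian.}
Let $X_0$ be a matrix of independent standard complex Gaussians. Let $H$ be an independent centered Gaussian Hermitian matrix with $\E|\tr(AH)|^2=\|A\|_F^2$ for all complex matrices $A$. Put
\[
\Gamma_0=\sqrt{\frac{\eta}{2d}}\,\big(X_0\rho^{1/2}+\rho^{1/2}X_0^*\big)+\sqrt{\eta\kappa}\,H,
\qquad
\Gamma=\Gamma_0-\tr(\Gamma_0)\rho .
\]
For Hermitian $O$, the quantity $\E(\tr O\Gamma_0)^2$ equals the right side of \eqref{eq:noise}. Let $O'=O-\tr(\rho O)I$. Since $\Delta_1$ is traceless,
\[
\E(\tr O\Delta_1)^2=\E(\tr O'\Delta_1)^2\le\E(\tr O'\Gamma_0)^2=\E(\tr O\Gamma)^2 .
\]
On Hermitian arguments, each coordinate of $\Lambda_j$ is real and linear in each argument. We may therefore replace the $\Delta_t$ in \eqref{eq:anova}, one at a time, by independent copies $\Gamma_t$ of $\Gamma$, and the sum does not decrease.

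Let $X$ and $X'$ be the orthogonal projections of $X_0$ and $\sqrt\kappa H\rho^{-1/2}$ onto $\mathcal K$. Then
\begin{equation}
\label{eq:three}
\Gamma=\sqrt{\frac{\eta}{2d}}\,X\rho^{1/2}+\sqrt{\frac{\eta}{2d}}\,\rho^{1/2}X^*+\sqrt\eta\,X'\rho^{1/2},
\end{equation}
and the third summand is Hermitian. We have $\E\|X\|_F^2\le d^2$. For every $Y\in\mathcal K$, we also have
\begin{equation}
\label{eq:iso}
\E|\langle Y,X\rangle|^2=\|Y\|_F^2,
\qquad
\E|\langle Y,X'\rangle|^2=\kappa\|\rho^{-1/2}Y^*\|_F^2\le\|Y\|_F^2 .
\end{equation}

\emph{Summing the terms.}
Expand $\Lambda_j(\Gamma_1,\dots,\Gamma_j)$ into $3^j$ terms using \eqref{eq:three}. These terms are orthogonal in $L^2$, by independence and the circular symmetry of $X$. Consider a term that uses the three summands $j_1$, $j_2$ and $j_3$ times. Taking adjoints of all its arguments conjugates its value and exchanges $j_1$ with $j_2$. So we may assume $j_2\le j_1$.

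Condition on the $j_2$ arguments of the second kind. By \eqref{eq:iso}, applied to one argument at a time, the second moment over each remaining $X$ or $X'$ is at most the corresponding sum over an orthonormal basis of $\mathcal K$. We can thus apply \eqref{eq:bessel} with $a=j_1+j_3$ and $b=j_2$. It shows that $\binom nj$ times the second moment of the term is at most
\[
(j+1)\Big(\frac\eta{2d}\Big)^{j_1+j_2}\eta^{j_3}d^{2j_2}\le(j+1)\Big(\frac\eta2\Big)^{j_1+j_2}\eta^{j_3}.
\]
The sum over all $3^j$ terms is at most $(j+1)(2\eta)^j$. Hence \eqref{eq:anova} is at most $(1-2\eta)^{-2}-1$, which is at most $8\eta$ for $\eta\le1/8$.
\end{proof}

\paragraph{Step 2: Two single-copy estimators}

A \emph{Haar snapshot} measures one copy in a Haar-random basis, observes the basis vector $v$, and returns $\hat\rho=(d+1)vv^*-I$. It has trace one and mean $\rho$, and by \cite{HKP20} it satisfies
\begin{equation}
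\label{eq:haar}
\Var\tr(O\hat\rho)\le3\tr(O^2)\qquad\text{for all Hermitian }O .
\end{equation}

A \emph{pair snapshot} in an orthonormal basis $\ket1,\dots,\ket d$ measures two copies separately. The first is measured in the basis, with outcome $h$. The second is measured with the POVM whose elements are
\[
\frac{(\ket i+\omega\ket j)(\bra i+\bar\omega\bra j)}{4(d-1)},\qquad i<j,\quad\omega^4=1 .
\]
On outcome $(i,j,\omega)$, the snapshot returns
\[
\hat\rho=\ket h\bra h+(d-1)\big(\bar\omega\ket i\bra j+\omega\ket j\bra i\big).
\]
That outcome has probability $(\rho_{ii}+\rho_{jj}+2\re(\omega\rho_{ij}))/(4(d-1))$. Summing over $\omega$ shows that $\E\hat\rho=\rho$. Also $\tr\hat\rho=1$ and $\|\hat\rho\|\le d$, and for all $i,j$,
\begin{equation}
\label{eq:entry}
\E|\hat\rho_{ij}|^2\le d(\rho_{ii}+\rho_{jj}).
\end{equation}
The diagonal and off-diagonal parts of $\hat\rho$ are independent. Their contributions to $\tr(O\hat\rho)$ have second moments $\sum_i\rho_{ii}O_{ii}^2$ and $2(d-1)\sum_{i\ne j}\rho_{ii}|O_{ij}|^2$. Consequently, if the basis diagonalizes a matrix $\sigma$ with $\rho\preceq2\sigma$, then
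\begin{equation}
\label{eq:pair}
\Var\tr(O\hat\rho)\le2d\sum_{i,j}\rho_{ii}|O_{ij}|^2\le4d\tr(\sigma O^2).
\end{equation}

\paragraph{Step 3: Learning a good basis}

\begin{lemma}[Spectral approximation]
\label{lem:spectral}
Let $\lambda,\epsilon\in(0,1)$. There is a single-copy protocol using at most $C_\epsilon d^2/\lambda$ copies that, with probability at least $1-\epsilon$, outputs $\sigma$ with
\[
\tfrac12(\rho+\lambda I)\preceq\sigma\preceq2(\rho+\lambda I).
\]
\end{lemma}

\begin{proof}
Let $\lambda_j=2^j\lambda$ and $R_j=\rho+\lambda_jI$. Let $J$ be the least index with $\lambda_J\ge1$. We construct $\sigma_j$ with $R_j/2\preceq\sigma_j\preceq2R_j$ for $j=J,\dots,0$. The matrix $\sigma_J=\lambda_JI$ has this property. Given $\sigma_{j+1}$, let $\bar\rho$ be the average of $s_j$ pair snapshots in its eigenbasis, and set $\sigma_j=\bar\rho+\lambda_jI$.

Suppose that $\sigma_{j+1}$ has the required property. Then $\rho\preceq2\sigma_{j+1}$ and $\sigma_{j+1}\preceq4R_j$. For a unit vector $u$, let $O=R_j^{-1/2}uu^*R_j^{-1/2}$. By \eqref{eq:pair}, each snapshot satisfies
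\[
\Var\tr(O\hat\rho)\le16d\tr(R_jO^2)\le\frac{16d}{\lambda_j},
\qquad
|\tr O(\hat\rho-\rho)|\le\frac{2d}{\lambda_j}.
\]
Bernstein's inequality gives $\Pr[|\tr O(\bar\rho-\rho)|>1/4]\le2\exp(-c\,s_j\lambda_j/d)$.

The unit sphere of $\C^d$ has a $1/4$-net with at most $9^{2d}$ points, and the norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. Take $s_j=\lceil C_\epsilon(j+1)d^2/\lambda_j\rceil$. By a union bound, $\|R_j^{-1/2}(\bar\rho-\rho)R_j^{-1/2}\|\le1/2$ except with probability $\epsilon2^{-j-1}$. On that event $\sigma_j$ has the required property. The failure probabilities sum to at most $\epsilon$, and the number of copies is $2\sum_{j<J}s_j\le C_\epsilon d^2/\lambda$.
\end{proof}

\paragraph{Step 4: Counting copies}

Put $\epsilon=\delta/4$ and $\eta=\epsilon^3/8$. Whenever Lemma~\ref{lem:variance} applies, Markov's inequality shows that the plug-in estimate has error at most $\epsilon$ with probability at least $1-\epsilon$.

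For part 3, take $\kappa=\gamma/d$, and let each $\hat\rho_t$ be the average of $\lceil3/(\eta\kappa)\rceil$ fresh Haar snapshots. Then \eqref{eq:haar} implies \eqref{eq:noise}, and we have used at most $C_\delta dn/\gamma$ copies.

For parts 1 and 2, the protocol replaces each copy by $I/d$ with probability $\epsilon/n$ before measuring it. It then works with copies of
\begin{equation}
\label{eq:depol}
\rho'=\Big(1-\frac\epsilon n\Big)\rho+\frac{\epsilon}{n}\cdot\frac Id,
\qquad\text{where}\quad
\rho'\succeq\kappa I\quad\text{for}\quad\kappa=\frac{\epsilon}{nd}.
\end{equation}
This changes the target by $\|p_M(\rho')-p_M(\rho)\|\le\|\rho'^{\otimes n}-\rho^{\otimes n}\|_1\le2\epsilon$. Part 2 follows by applying the preceding paragraph to $\rho'$, with $\gamma=\epsilon/n$.

For part 1, apply Lemma~\ref{lem:spectral} to $\rho'$ with $\lambda=d\kappa=\epsilon/n$. This uses $C_\delta d^2n$ copies. Condition on a successful output $\sigma$. By \eqref{eq:pair}, a pair snapshot in the eigenbasis of $\sigma$ satisfies
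\[
\Var\tr(O\hat\rho)\le8d\tr\big((\rho'+\lambda I)O^2\big)=8d^2\left(\frac{\tr(\rho'O^2)}d+\kappa\tr(O^2)\right).
\]
Let each $\hat\rho_t$ be the average of $\lceil8d^2/\eta\rceil$ fresh snapshots of this kind. Then \eqref{eq:noise} holds for $\rho'$. The total error is at most $3\epsilon$ except with probability $2\epsilon$, and the total number of copies is at most $C_\delta d^2n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lowerproof}

The argument has five steps.
\begin{enumerate}
\item We define states $\rho_G$ and a testing problem about the matrix $G$.
\item We extract the pure state proportional to $G$ from a block of copies, and use it to solve the problem.
\item We simulate any single-copy protocol by noisy linear queries to $G$.
\item We bound the likelihood ratios of such queries under Gaussian priors.
\item We deduce the lower bound.
\end{enumerate}

\paragraph{Step 1: The states and the problem}

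Let $r=\lfloor d/3\rfloor$ and $D=r^2$. We work in a subspace $\C^r\oplus\C^{2r}$ of $\C^d$. Let $G$ be a complex $2r\times r$ matrix, and regard its upper and lower halves as vectors $Y,Z\in\C^D$. Call $G$ \emph{admissible} if $\|G\|\le4\sqrt r$. For an integer $k\ge\max\{r^2,2\}$, define
\[
\rho_G=\frac1r\begin{pmatrix}(1-\frac1k)I_r&\frac{\alpha}{\sqrt{kr}}\,G^*\\[4pt] \frac{\alpha}{\sqrt{kr}}\,G&\frac1{2k}I_{2r}\end{pmatrix}.
\]
Here $\alpha\in(0,1/8]$ is an absolute constant, fixed in Step 3. The trace of $\rho_G$ is one. For a nonzero vector $v=(v_1,v_2)$,
\begin{equation}
\label{eq:null}
v^*\rho_0v\ge\frac{\|v_1\|^2+\|v_2\|^2/k}{2r}\ge\frac{\|v_1\|\,\|v_2\|}{r\sqrt k},
\end{equation}
and
\begin{equation}
\label{eq:ell}
v^*\rho_Gv=v^*\rho_0v\,(1+\ell_v(G)),
\qquad
\ell_v(G)=\frac{2\alpha\re(v_2^*Gv_1)}{r\sqrt{kr}\;v^*\rho_0v}.
\end{equation}
For admissible $G$, these give $|\ell_v(G)|\le8\alpha\le1$, so $\rho_G$ is a state.

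Let $\mathcal W$ be the set of $D^2$ Weyl (shift and phase) unitaries on $\C^D$. The matrices $W/\sqrt D$ form an orthonormal basis, so
\begin{equation}
\label{eq:weyl}
\avg_{W\in\mathcal W}|\langle x',Wx\rangle|^2=\frac{\|x\|^2\|x'\|^2}{D}\qquad\text{for all }x,x'\in\C^D .
\end{equation}
Put $q_W(G)=\re\langle Y,WZ\rangle/D$. For admissible $G$, set
\[
f(\rho_G)=\begin{cases}1&\text{if }\max_W|q_W(G)|\ge1/3,\\ 0&\text{if }\max_W|q_W(G)|\le1/6,\end{cases}
\]
and leave $f$ undefined on all other states.

\paragraph{Step 2: The entangled learner}

Let $\psi_G=(Y,Z)/\sqrt{2D}\in\C^{2D}$. For admissible $G$, we have $\|\psi_G\|^2\le r\|G\|^2/(2D)\le8$.

\begin{lemma}[Extracting a pure state]
\label{lem:extract}
For every $\epsilon>0$ there are constants $K,L\ge1$, depending only on $\epsilon$, with the following property. If $k\ge Kr^2$, there is a completely positive, trace-nonincreasing map $\mathcal E$ such that, for all admissible $G$,
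\[
\big\|L\,\mathcal E(\rho_G^{\otimes k})-\psi_G\psi_G^*\big\|_1\le\epsilon .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_G$ and $\Omega=(\rho^{1/2})^{\otimes k}$. Let $i$ index the standard basis of $\C^r$, and let $j$ index that of $\C^{2r}$. Let $P_1$ and $P_2$ be the projections onto these two spaces. Define
\[
F_{ji}=\sum_{t=1}^k(\ket i\bra j)^{(t)},
\qquad
V=\frac1s\sum_{j,i}\ket{j,i}\otimes F_{ji},
\qquad
s^2=\frac{2\alpha^2k}r .
\]
A superscript indicates the copy on which an operator acts. The map $V$ adjoins a register $\C^{2D}$ to the $k$ copies.

\emph{The map $V$ nearly produces $\psi_G$.}
The mean of $F_{ji}$ is $k\rho_{ji}$, and $k\rho_{ji}/s=G_{ji}/\sqrt{2D}$. Centered operators on different copies are uncorrelated, so $\|(F_{ji}-k\rho_{ji}I)\Omega\|_F^2\le k\rho_{jj}$. Summing over $i$ and $j$, and using $\tr(\rho P_2)=1/k$, we get
\begin{equation}
\label{eq:close}
\|V\Omega-\psi_G\otimes\Omega\|_F^2\le\frac r{s^2}=\frac{r^2}{2\alpha^2k}.
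\end{equation}

\emph{The operator $V^*V$ has bounded second moment.}
Multiplying out gives
\[
s^2V^*V=r\sum_tP_2^{(t)}+U,\qquad U=\sum_{t<t'}S^{(t,t')},
\]
where $S$ is the swap of two copies multiplied by $P_1\otimes P_2+P_2\otimes P_1$. The observable $\sum_tP_2^{(t)}$ is binomial with parameters $k$ and $1/k$, so its second moment is at most $2$.

For $U$, note that $\tr((\rho\otimes\rho)S^2)\le2/k$, and that
\[
S_1:=\tr_2\big(S(I\otimes\rho)\big)=P_1\rho P_2+P_2\rho P_1
\]
has norm at most $4\alpha/(r\sqrt k)$. The mean of $U$ is $k(k-1)\sum_{j,i}|\rho_{ji}|^2\le s^2\|\psi_G\|^2\le8s^2$. Split $S$ into its mean, two centered one-copy terms, and a remainder that is centered in each copy. Terms belonging to different sets of copies are orthogonal for the inner product $\tr(\rho^{\otimes k}A^*B)$. Hence
\[
\Var U\le k(k-1)^2\|S_1\|^2+\binom k2\frac2k\le\frac{16\alpha^2k^2}{r^2}+k .
\]
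Since $k\ge r^2$, both $r$ and $\sqrt k$ are at most $k/r$. It follows that $\|s^2V^*V\Omega\|_F\le Ck/r$. As $\alpha$ is an absolute constant, this says that $\tr(\rho^{\otimes k}(V^*V)^2)\le C$.

\emph{Truncation.}
Let $\Pi$ be the spectral projection of $V^*V$ onto $[0,L]$. Then $V\Pi/\sqrt L$ is a contraction. Let $\mathcal E$ apply this Kraus operator and discard the $k$ copies. We have
\[
\|V(I-\Pi)\Omega\|_F^2=\tr\big(\rho^{\otimes k}V^*V(I-\Pi)\big)\le C/L .
\]
With \eqref{eq:close}, this gives $\|V\Pi\Omega-\psi_G\otimes\Omega\|_F\le\zeta$, where $\zeta=(2\alpha^2K)^{-1/2}+(C/L)^{1/2}$. Finally, $\|AA^*-BB^*\|_1\le\|A-B\|_F(\|A\|_F+\|B\|_F)$, and the partial trace does not increase the trace norm. So the error in the lemma is at most $\zeta(2\sqrt8+\zeta)$. This is at most $\epsilon$ when $K$ and $L$ are large enough.
\end{proof}

We also use the quantum OR lemma of Harrow, Lin and Montanaro \cite{HLM}, in the following form. Given finitely many projections $\Pi_i$, there is a test on one copy of a state $\tau$ that accepts with probability at most $4\sum_i\tr(\Pi_i\tau)$, and that accepts with probability at least $1/9$ if $\tr(\Pi_i\tau)\ge0.9$ for some $i$.

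Apply Lemma~\ref{lem:extract} with $\epsilon=1/24$, and complete $\mathcal E$ to a channel by adding an orthogonal failure state. On its output, consider the observable $H_W$ that equals $\left(\begin{smallmatrix}0&W\\W^*&0\end{smallmatrix}\right)$ on $\C^{2D}$ and vanishes on the failure state. It has norm one, and $\psi_G^*H_W\psi_G=q_W(G)$. So its mean is within $1/(24L)$ of $q_W(G)/L$.

Run the channel on $\lceil C\log D\rceil$ blocks of $k$ copies. Let $\Pi_W$ be the projection onto the event that the average of $H_W$ over the outputs has absolute value at least $1/(4L)$. If $f=1$, Hoeffding's inequality shows that some $\Pi_W$ has probability at least $0.9$. If $f=0$, it shows that every $\Pi_W$ has probability at most $1/(100D^2)$. The OR test therefore accepts with probability at least $1/9$ in the first case and at most $1/25$ in the second. A constant number of repetitions gives
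\begin{equation}
\label{eq:ent}
n_{\rm ent}(f)\le Ck\log d\qquad\text{whenever }k\ge Kr^2 .
\end{equation}

\paragraph{Step 3: From single-copy protocols to Gaussian queries}

Let $g=(g_Y,g_Z)\in\R^{4D}$ list the real and imaginary parts of $\sqrt2\,Y$ and $\sqrt2\,Z$. A \emph{Gaussian query algorithm} is a randomized algorithm that adaptively chooses a bounded number of vectors $w_t\in\R^{4D}$. For each, it receives $y_t=\langle w_t,g\rangle+\xi_t$, where the $\xi_t$ are independent standard normal variables. It has \emph{budget} $B$ if $\sum_t\|w_t\|^2\le B$ on every run. Such an algorithm is defined for all $g$, admissible or not.

\begin{lemma}[Simulation by queries]
\label{lem:query}
For a suitable absolute constant $\alpha$, the following holds. For every single-copy protocol using $N$ copies, there is a Gaussian query algorithm with budget $CN/(kr)$ such that, for each admissible $G$, its output is within total variation distance $1/1000$ of the protocol's output on $\rho_G$.
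\end{lemma}

\begin{proof}
Fix a smooth, odd, $2\pi$-periodic function $\phi$ with $\phi(x)=x$ on $[-1,1]$. Write $\phi(x)=\sum_{j\ge1}b_j\sin(jx)$. Smoothness gives $\sum_jj^2|b_j|<\infty$. Put
\[
b=\sum_j|b_j|\ge1,\qquad\beta=e^{-1/2}/b,\qquad\alpha=\beta/8 .
\]

Consider one measurement of the protocol, given the earlier record. Restrict it to $\C^r\oplus\C^{2r}$ and refine it into rank-one elements, which loses no information. It then has the form $vv^*\nu(dv)$, with $\int vv^*\nu(dv)=I$. Let $p_0(dv)=v^*\rho_0v\,\nu(dv)$. By \eqref{eq:ell}, the outcome on $\rho_G$ has law $(1+\ell_v(G))\,p_0(dv)$. Write $\ell_v(G)=\langle u_v,g\rangle$. The first inequality in \eqref{eq:null} gives
\begin{equation}
\label{eq:cost}
\int\|u_v\|^2p_0(dv)=\int\frac{2\alpha^2\|v_1\|^2\|v_2\|^2}{kr^3\,v^*\rho_0v}\,\nu(dv)\le\frac{4\alpha^2}{kr^2}\int\|v_2\|^2\nu(dv)=\frac{8\alpha^2}{kr}.
\end{equation}

To simulate the measurement, repeat the following trial until it accepts. Draw $v$ from $p_0$, and independently draw $j$ with probability $|b_j|/b$. Query $w=ju_v/\beta$, receive $y$, and accept $v$ with probability $(1+\operatorname{sign}(b_j)\sin y)/2$.

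We have $\E\sin(x+\xi)=e^{-1/2}\sin x$ for standard normal $\xi$. For admissible $G$ we also have $|\ell_v(G)|\le\beta$. So, given $v$, the trial accepts with probability
\[
\frac{1+\beta\,\phi(\ell_v(G)/\beta)}2=\frac{1+\ell_v(G)}2 .
\]
Thus each trial accepts with probability $1/2$, and the accepted vector has exactly the required law.

By \eqref{eq:cost} and $\sum_jj^2|b_j|<\infty$, each trial has $\E\|w\|^2\le C/(kr)$, conditionally on the past. Simulating the whole protocol takes $2N$ trials in expectation, so $\E\sum_t\|w_t\|^2\le2CN/(kr)$. Stop with an arbitrary output just before the number of trials or the total cost exceeds $2000$ times the corresponding bound. By Markov's inequality, this happens with probability at most $1/1000$.
\end{proof}

\paragraph{Step 4: Likelihood ratios for Gaussian queries}

Fix a query algorithm with budget $B$, and include its internal randomness in its transcript. Let $\mathbb P_A$ be the law of the transcript when $g\sim N(0,I+A)$, and let $\E_0$ denote expectation when $A=0$. From the transcript, define
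\[
J=\sum_tw_tw_t^T,\qquad h=\sum_ty_tw_t,\qquad Q=I-(I+J)^{-1},\qquad\mu=(I-Q)h .
\]

\begin{lemma}[Posterior and likelihood ratio]
\label{lem:lr}
When $A=0$, the law of $g$ given the transcript is $N(\mu,I-Q)$. Moreover, $0\preceq Q\preceq I$, $\tr Q\le B$, and $\E_0\|\mu\|^2\le B$. For every real symmetric $A$ with $\|A\|\le1/2$,
\begin{equation}
\label{eq:lr}
\log\frac{d\mathbb P_A}{d\mathbb P_0}\ge\frac12\big(\mu^TA\mu-\tr QA\big)-\mu^TAQA\mu .
\end{equation}
\end{lemma}

\begin{proof}
Each query is a function of the earlier transcript. So the likelihood of the transcript given $g$ is $\exp(h^Tg-g^TJg/2)$ times a factor that does not depend on $g$. This gives the posterior. We have $Q\preceq J$, so $\tr Q\le B$. The identity $4D=\E_0\|g\|^2=\E_0[\|\mu\|^2+\tr(I-Q)]$ gives $\E_0\|\mu\|^2=\E_0\tr Q\le B$.

Integrating $\exp(h^Tg-g^TJg/2)$ against $N(0,\Sigma)$ gives
\[
\det(I+J\Sigma)^{-1/2}\exp\Big(\tfrac12h^T\Sigma(I+J\Sigma)^{-1}h\Big).
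\]
For $\Sigma=I+A$, we have $I+J\Sigma=(I+J)(I+QA)$, and therefore
\[
\Sigma(I+J\Sigma)^{-1}-(I-Q)=(I-Q)A(I+QA)^{-1}(I-Q).
\]
It follows that
\[
\frac{d\mathbb P_A}{d\mathbb P_0}=\det(I+QA)^{-1/2}\exp\Big(\tfrac12\mu^TA(I+QA)^{-1}\mu\Big).
\]
To obtain \eqref{eq:lr}, use $\log\det(I+QA)\le\tr QA$ together with
\[
A(I+QA)^{-1}=A-AQ^{1/2}(I+Q^{1/2}AQ^{1/2})^{-1}Q^{1/2}A\succeq A-2AQA . \qedhere
\]
\end{proof}

\paragraph{Step 5: The single-copy lower bound}

Let $\widetilde W$ be the orthogonal matrix by which $W$ acts on $\R^{2D}$, and set
\[
A_W=\frac12\begin{pmatrix}0&\widetilde W\\ \widetilde W^T&0\end{pmatrix},
\qquad\text{so that}\qquad
q_W(G)=\frac{g^TA_Wg}{2D}.
\]
We compare two priors. The first is $g\sim N(0,I)$. The second draws a uniform $W\in\mathcal W$ and a uniform sign, and then $g\sim N(0,I\pm A_W)$. Below, $o(1)$ refers to $r\to\infty$ and does not depend on $k$.

Under either prior, each half of $G$ is marginally an $r\times r$ standard complex Gaussian matrix. Such a matrix has norm at most $2.5\sqrt r$ with probability $1-o(1)$, so $G$ is admissible with probability $1-o(1)$. Under the first prior, $q_W$ is centered normal given $Z$, with variance $\|Z\|^2/(2D^2)$. A union bound over $\mathcal W$ shows that $f=0$ with probability $1-o(1)$. Under the second prior, $q_W$ for the chosen $W$ has mean $\pm\tr(A_W^2)/(2D)=\pm1/2$ and variance $O(1/D)$. So $f=1$ with probability $1-o(1)$.

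Suppose that a single-copy protocol solves $f$ with $N$ copies. Lemma~\ref{lem:query} gives a query algorithm with budget $B=CN/(kr)$. Let $\mathbb P_0$ and $\bar{\mathbb P}$ be its transcript laws under the two priors. For large $r$,
\begin{equation}
\label{eq:tv}
d_{TV}(\mathbb P_0,\bar{\mathbb P})\ge\frac13-\frac2{1000}-o(1)\ge\frac14 .
\end{equation}

We now bound this distance from above. For a unit vector $z=(z_Y,z_Z)\in\R^{4D}$, equation \eqref{eq:weyl} gives
\[
\avg_W\langle z,A_W\mu\rangle^2\le\frac12\avg_W\Big(\langle z_Y,\widetilde W\mu_Z\rangle^2+\langle\widetilde Wz_Z,\mu_Y\rangle^2\Big)\le\frac{\|\mu\|^2}{2D}.
\]
Applying this to the eigenvectors of $Q$ gives $\avg_W\mu^TA_WQA_W\mu\le B\|\mu\|^2/(2D)$. The terms of \eqref{eq:lr} that are linear in $A$ cancel when we average over the sign. By Jensen's inequality,
\[
D_{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le\E_0\avg_{W,\pm}\Big(-\log\frac{d\mathbb P_{\pm A_W}}{d\mathbb P_0}\Big)\le\frac{B\,\E_0\|\mu\|^2}{2D}\le\frac{B^2}{2D}.
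\]
Pinsker's inequality yields $d_{TV}(\mathbb P_0,\bar{\mathbb P})\le B/(2r)$. With \eqref{eq:tv}, this forces $B\ge r/2$, and hence $N\ge ckr^2$.

Given $n$, choose $k=\lfloor n/(C\log d)\rfloor$, with $C$ as in \eqref{eq:ent}. The hypothesis on $n$, with a large enough constant, ensures that $k\ge Kr^2$. Then $n_{\rm ent}(f)\le n$ and $n_{\rm sc}(f)\ge c\,d^2n/\log d$. \qed

\subsection{Proof of Theorem~\ref{thm:sampling}}

We first prove the upper bound. For the lower bound, we describe an entangled measurement whose outcomes have a high score, and then show that query algorithms with a small budget cannot attain that score.

\paragraph{Step 1: The upper bound}

For a positive definite $\tau$ with eigenvalues $\tau_i$ and a Hermitian $\Delta$, define
\[
\|\Delta\|_\tau^2=\max_{O=O^*}\big(2\tr(O\Delta)-\tr(\tau O^2)\big)=\sum_{i,j}\frac{2|\Delta_{ij}|^2}{\tau_i+\tau_j},
\]
where the entries are taken in an eigenbasis of $\tau$.

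Let $\epsilon=1/300$, and define $\rho'$ and $\kappa$ by \eqref{eq:depol}. Apply Lemma~\ref{lem:spectral} to $\rho'$ with $\lambda=\kappa$. It uses $Cd^3n$ copies and, except with probability $\epsilon$, returns $\sigma$ with $\rho'/2\preceq\sigma\preceq4\rho'$. Condition on such a $\sigma$.

Let $\bar\rho$ be the average of $s$ pair snapshots in the eigenbasis of $\sigma$. By \eqref{eq:entry}, $\E\|\bar\rho-\rho'\|_\sigma^2\le4d^3/s$. Let $\tilde\rho$ be the state nearest to $\bar\rho$ in this norm. Projection onto a convex set does not increase the distance to a point of that set, so
\[
\E\|\tilde\rho-\rho'\|_{\rho'}^2\le4\,\E\|\tilde\rho-\rho'\|_\sigma^2\le16d^3/s .
\]

Let $F=\|\tilde\rho^{1/2}\rho'^{1/2}\|_1$ be the fidelity. By \cite{FC}, some projective measurement has outcome laws $\tilde p$ and $p'$ on these two states with $F=\sum_x\sqrt{\tilde p_xp'_x}$. Restricting the maximum over $O$ to observables diagonal in this measurement gives
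\[
1-F^2\le\sum_x\Big(\sqrt{\tilde p_x}-\sqrt{p'_x}\Big)^2\le\sum_x\frac{(\tilde p_x-p'_x)^2}{p'_x}\le\|\tilde\rho-\rho'\|_{\rho'}^2 .
\]
Hence
\[
\E\,\tfrac12\|\tilde\rho^{\otimes n}-\rho'^{\otimes n}\|_1\le\E\sqrt{1-F^{2n}}\le\sqrt{16d^3n/s}.
\]
Take $s=\lceil16d^3n/\epsilon^2\rceil$ and output a sample from $p_M(\tilde\rho)$. The total variation error is at most $3\epsilon=1/100$.

\paragraph{Step 2: An entangled measurement with a high score}

We return to the notation of Section~\ref{sec:lowerproof}. Call $G$ \emph{typical} if it is admissible and $\|Y\|^2,\|Z\|^2\in[D/2,2D]$. Under $g\sim N(0,I)$, this has probability $1-o(1)$.

The measurement $M$ splits the $n$ copies into a large constant number of blocks of size $k\ge cn$. It applies Lemma~\ref{lem:extract} to each block, with a small constant $\epsilon$. This is possible because $n\ge Cd^2$. On each successful output, it measures which half of $\C^D\oplus\C^D$ the state lies in.

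For typical $G$, each half occurs in a given block with probability at least $(1/4-\epsilon)/L$. The resulting state is within $O(\epsilon)$ in trace norm of the pure state $Y/\|Y\|$ or $Z/\|Z\|$, respectively. Take the first output of each kind, and return a fixed outcome if one is missing. Measure the pair in the orthonormal basis of $\C^D\otimes\C^D$ formed by the vectorized matrices $\overline W/\sqrt D$. For a suitable choice of the constants, the outcome law on every typical $G$ is within total variation distance $1/1000$ of
\[
\pi_G(W)=\frac{|Y^TWZ|^2}{D\|Y\|^2\|Z\|^2}.
\]

Put $z_W=|Y^TWZ|^2/D$, and give the outcome $W$ the \emph{score} $\min\{z_W,6\}$. Under $g\sim N(0,I)$, a sample from $\pi_G$ has expected score
\[
\avg_W\E_0\left[\frac{D^2}{\|Y\|^2\|Z\|^2}\,z_W\min\{z_W,6\}\right].
\]
The law of $(\|Y\|^2/D,\|Z\|^2/D,z_W)$ does not depend on $W$. It converges to that of $(1,1,z)$, where $z$ is exponential with mean one. For $z\ge0$ we have $z\min\{z,6\}\ge z^2-z^3/24$. By Fatou's lemma, the expected score is at least $2-6/24-o(1)=7/4-o(1)$.

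Suppose that a single-copy protocol samples $M$ to within $1/100$ using $N$ copies. Lemma~\ref{lem:query} then gives a query algorithm with budget $CN/(kr)$ whose expected score, for large $r$, is at least
\begin{equation}
\label{eq:score}
\frac74-6\left(\frac1{100}+\frac2{1000}\right)-o(1)>\frac32 .
\end{equation}

\paragraph{Step 3: Query algorithms have a low score}

Consider any query algorithm with budget $B=D/(4800\log D)$. The real and imaginary parts of $Y^TWZ$ are quadratic forms $g^TAg$, where $A=\frac14\left(\begin{smallmatrix}0&O\\O^T&0\end{smallmatrix}\right)$ for an orthogonal matrix $O$. Let $\mathcal A$ be the set of these $2D^2$ matrices. Each has $\tr A=0$, $\|A\|=1/4$ and $\tr A^2=D/4$.

By Lemma~\ref{lem:lr}, the conditional mean of $g^TAg$ given the transcript is $m_A=\mu^TA\mu-\tr QA$. Its conditional variance is
\[
2\tr\big((A(I-Q))^2\big)+4\mu^TA(I-Q)A\mu\le\frac D2+\frac{\|\mu\|^2}4 .
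\]
The output $W$ is determined by the transcript, so
\begin{equation}
\label{eq:cond}
\E_0[z_W\mid\text{transcript}]\le1+\frac{\|\mu\|^2}{2D}+\frac2D\max_{A\in\mathcal A}m_A^2 .
\end{equation}

For $|t|\le2$, apply \eqref{eq:lr} to $tA$. A likelihood ratio has mean one, so
\[
\E_0\exp\left(\frac{t\,m_A}2-\frac{t^2\|\mu\|^2}{16}\right)\le1 .
\]
Take $t=\pm\sqrt D/(100B)$, which satisfies $|t|\le2$ for large $D$. Markov's inequality gives
\[
\mathbb P_0\Big[|m_A|\ge\tfrac14\sqrt D\ \text{ and }\ \|\mu\|^2\le100B\Big]\le2\exp\Big(-\frac D{1600B}\Big)=2D^{-3}.
\]
Also, $\|\mu\|^2\le100B$ with probability at least $0.99$. By a union bound over $\mathcal A$, the right side of \eqref{eq:cond} is at most $9/8+o(1)$ with probability at least $0.99-o(1)$. The score never exceeds $6$, so its expectation is at most $9/8+0.06+o(1)<3/2$.

Comparing with \eqref{eq:score}, we conclude that $CN/(kr)>D/(4800\log D)$. Since $k\ge cn$ and $D=r^2$, this gives $N\ge c\,d^3n/\log d$. \qed

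\end{document}
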